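# Gossip-based stochastic bandit algorithms on adversarially rewired overlays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analyses of gossip-based bandit algorithms assume that the choice of neighbors is independent of the rewards. We remove this assumption. In our setup $N$ peers play the same $K$ arms for $T$ rounds, and an adversary who sees every reward chooses the overlay in each round. It cannot alter a message, but it decides which samples each peer hears about. Our main result is that this power is almost worthless if the overlay is connected, has bounded degree and has two-way links. Every peer can then achieve regret $\tilde O(\sqrt{KT/N}+\sqrt K)$, which is optimal up to logarithmic factors even on a fixed ring. The proof rests on a one-sided Bernstein inequality for the adversarially selected samples that reach a peer. We also show that the conditions on the overlay matter. Hubs of degree $d$ force an additional regret of order $\sqrt d$. With one-way links, degree two suffices to suppress the speedup, up to logarithmic factors, for order $N$ rounds.

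## 1. Introduction

Szörényi et al. (2013) showed that peers who gossip with two random neighbors per round can solve a stochastic bandit problem with a linear speedup. Their analysis uses, in its Lemma 3, the independence of the overlay from the bandit game.

This independence is not guaranteed in a peer-to-peer (P2P) system. Overlay managers such as T-Man (Jelasity et al., 2009) deliberately link peers with similar states, and an attacker may influence the links without corrupting any peer. Every message is then truthful, yet a peer may hear mostly from those who were unlucky with the best arm. We ask whether the speedup survives this selection bias.

### 1.1. Multi-armed bandits

There are $K\ge2$ arms. Arm $i$ yields independent rewards in $[0,1]$ with unknown mean $\mu_i$. We write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The regret of a player is the sum of the gaps $\Delta_i$ of the arms it pulls. For $T\ge K$, the minimax regret of a lone player is of order $\sqrt{KT}$. A linear speedup means a regret of order $\sqrt{KT/N}$ per peer.

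### 1.2. P2P networks

The peers have addresses $V=\{1,\dots,N\}$ and know $N$, $K$ and $T$. Round $t$ has three steps.

1. Each peer $j$ tosses its coins for the round, pulls an arm $i_{j,t}$ and receives a reward $\xi_{j,t}$.
2. An adversary chooses an undirected graph $G_t$ on $V$. It knows the algorithm, the reward distributions and everything that has happened, including Step 1. It does not know future coins or rewards.
3. Peers learn the addresses of their neighbors, and neighbors exchange messages simultaneously. Message length is not restricted.

The overlay is **$(d,B)$-connected** if the union of any $B$ consecutive graphs contains a spanning tree of maximum degree at most $d$. A ring that is rewired in every round is $(2,1)$-connected.

The random PERFECTOVERLAY of Szörényi et al. (2013) is also covered. By their Lemma 4 and Markov's inequality, the union of $B$ consecutive graphs is disconnected with probability at most $N^22^{-B}$. That overlay is therefore $(2B,B)$-connected with probability at least $1-1/T$ for $B=\lceil2\log_2(NT)\rceil$.

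### 1.3. P2P stochastic bandits and our results

Let $R_j=\sum_{t\le T}\Delta_{i_{j,t}}$. We give an algorithm, which knows neither $d$ nor $B$, such that with high probability every peer has

$$R_j=O\Big(\sqrt{KTL/N}+L^{9/2}\sqrt{KdB}\Big),\qquad L=O(\log(NKT)).$$

If the optimal arm is unique, the first term can be replaced by $(L/N)\sum_{i:\Delta_i>0}1/\Delta_i$. The additive term depends on $N$ only through logarithms, although a sample may need order $NB$ rounds to cross the network.

Together with the lower bounds of Section 4, this gives the following values of the minimax regret per peer. We omit logarithmic factors and assume $T\ge\max(K,dB)$ in the first two rows.

| Adversarial overlay | Regret per peer |
|---|---|
| Two-way links, bounded $d$, any $K$ | $\Theta(\sqrt{KT/N}+\sqrt{KB})$ |
| Two-way links, any $d\le N$, bounded $K$ | $\Theta(\sqrt{T/N}+\sqrt{dB})$ |
| One-way links, degree two, strongly connected | $\Omega(\sqrt{\min(T,N)})$ |

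The lower bound in the first row already holds for an overlay fixed in advance. Section 5 shows that gossip averaging does not withstand the adversary, even on rings.

### 1.4. Related research

The closest result is due to Barnea et al. (2025). On a fixed connected graph they combine flooding with successive elimination (Even-Dar et al., 2006). They obtain the centralized share of the regret plus an additive $O(K\log T)$, and prove a lower bound of $\Omega(\sqrt{KT/N}+\sqrt K)$. In their setting, the set of pulls reported to a peer does not depend on the rewards. They also give an algorithm that uses a round only after all peers have heard all of it. That device is immune to selection, but here it requires a delay of order $NB$.

Other work treats fixed gossip matrices (Martínez-Rubio et al., 2019), random partners (Chawla et al., 2020), and random link failures or corrupted messages (Madhushani et al., 2021). We know of no earlier regret bound with only polylogarithmic overhead in $N$ for reward-dependent overlays. State-dependent links have been studied in distributed optimization (Lobel et al., 2011).

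Several ingredients are borrowed. Adversarial dynamic graphs and the growth of causal influence are studied by Kuhn et al. (2010). Connectivity over $B$ rounds is standard in consensus problems (Nedić et al., 2009). The star with a moving center is an example of Avin et al. (2008). Kleinberg (2004) exploited the low complexity of sets with small cuts, and Dwork et al. (2015) used description length to control adaptivity. Our intervals treat missing samples much as Lancewicki et al. (2021) do for reward-dependent delays. The new step is Lemma 4, which applies dyadic chaining to the samples that a peer has *not* received.

## 2. P2P-CONE: a peer-to-peer elimination algorithm

Every peer forwards everything it knows. Fix a peer $j$ at the start of round $t$. Its **cone** is the sequence $P_1\supseteq\dots\supseteq P_t$ defined by

$$P_t=\{j\},\qquad P_r=P_{r+1}\cup\{\text{neighbors of }P_{r+1}\text{ in }G_r\}.$$

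We call a pair $(v,r)$ a cell. Peer $j$ knows the pull made in cell $(v,r)$, $r<t$, exactly when $v\in P_r$. The set $P_r$ is determined after the rewards of round $r$ are drawn, so the usual confidence bounds do not apply to these samples.

We therefore measure how easily $P_r$ can be described using only earlier graphs. For $0\le h<r$ let $H_{r,h}=G_{r-h}\cup\dots\cup G_{r-1}$, which has no edges if $h=0$. Put $\lambda_r(\emptyset)=\lambda_r(V)=0$, and for every other $U\subseteq V$ put

$$\lambda_r(U)=\min_{0\le h<r}\big(|\partial U|+\operatorname{comp}(U)\big).$$

Here $\partial U$ is the set of peers outside $U$ adjacent to $U$ in $H_{r,h}$, and $\operatorname{comp}(U)$ is the number of components that $H_{r,h}$ induces on $U$. Taking $h=0$ shows that $\lambda_r(U)\le|U|$. We abbreviate $\lambda_r=\lambda_r(P_r)$. Peer $j$ can compute this number, because it knows the neighbors that the members of $P_r$ had before round $r$.

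A **window** is a set of cells

$$W=\{(v,r):s\le r<s+\tau,\ v\in P_r\},$$

where $\tau$ is a power of two and $1\le s\le t-\tau$. It is **full** if all its sets $P_r$ equal $V$. With $u$ ranging over $1,2,4,\dots,\tau$, define

$$\Lambda_u=u\sum_{q=0}^{\tau/u-1}\lambda_{s+qu},\qquad \sigma=\sqrt{|P_s|}\Big(\sqrt\tau+\sum_u\sqrt{\Lambda_u}\Big),\qquad \nu(W)=\frac{|W|^2}{\sigma^2}.\tag{1}$$

The number $\nu(W)$ will serve as an effective sample size. A full window has $\nu(W)=N\tau$.

In each round, peer $v$ pulls a uniformly random arm from a **focus set** $F_{v,r}$. Suppose arm $i$ belongs to all focus sets of a window $W$, and let $k$ be the largest size of these sets. We estimate the reward and the loss of the arm separately:

$$\hat g_i=\frac1{|W|}\sum_{(v,r)\in W}|F_{v,r}|\,\mathbb I[i_{v,r}=i]\,\xi_{v,r},\qquad 
\hat l_i=\frac1{|W|}\sum_{(v,r)\in W}|F_{v,r}|\,\mathbb I[i_{v,r}=i]\,(1-\xi_{v,r}).$$

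Let $L=\lceil\log_2(48NK^2T^6)\rceil$ and $\psi(z)=2\sqrt z+z$. The window gives the interval

$$[\,\hat g_i-\rho,\ 1-\hat l_i+\rho\,],\qquad \rho=\psi\big(kL/\nu(W)\big).\tag{2}$$

**Algorithm 1** P2P-CONE at peer $j$ in round $t$

1. For each arm, set $lo_i$ to the largest lower end and $up_i$ to the smallest upper end held in round $t-1$ by $j$ or its neighbors. In round 1, set $[lo_i,up_i]=[0,1]$.
2. For every window, and every arm in all its focus sets, tighten both ends using (2).
3. Call $i$ *active* if $up_i\ge\max_{i'}lo_{i'}$. The *level* is the integer $\ell\ge1$ such that the largest width $up_i-lo_i$ of an active arm lies in $(2^{-\ell},2^{-\ell+1}]$.
4. Let $F_{j,t}$ be the set of active arms of width greater than $2^{-\ell}$. If no active arm has positive width, the level is $\infty$ and $F_{j,t}$ consists of one arm maximizing $lo_i$.
5. Pull a uniformly random arm of $F_{j,t}$. Send the intervals and all known focus sets, pulls, rewards and neighbor lists to the neighbors.

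If the adversary hides the samples of an arm, then $\hat g_i+\hat l_i$ falls below one and the interval stays wide. The arm remains in focus while other arms leave, so it is pulled more often. We will see that most of the focus set cannot be hidden at once.

## 3. Analysis

Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1.** *Against any adversary, with probability at least $1-1/(NT)$,* P2P-CONE *has the following property. If the realized overlay is $(d,B)$-connected, then for every $\Delta\in(0,1]$, no peer pulls an arm with $\Delta_i>\Delta$ after round*

$$C\left(\frac{KL}{N\Delta^2}+\frac{L^{7/2}\sqrt{KdB}}{\Delta}\right).$$

The first term is the time a central learner with $N$ pulls per round would take to estimate every mean. The second is the overhead of the network.

**Corollary 2.** *On the same event and under the same condition, every peer satisfies*

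$$R_j\le C\Big(\sqrt{KTL/N}+L^{9/2}\sqrt{KdB}\Big).$$

*If the optimal arm is unique, then also*

$$R_j\le C\Big(\frac LN\sum_{i:\Delta_i>0}\frac1{\Delta_i}+L^{9/2}\sqrt{KdB}\Big).$$

If the adversary always produces a $(d,B)$-connected overlay, both bounds hold in expectation, since $R_j\le T$.

Let $\mathcal F_r$ be the history through round $r$, including $G_r$. An **array with bound $\beta$** is a family of variables $Y_{v,r}\in[0,\beta]$ such that $Y_{v,r}$ is determined by $\mathcal F_{r-1}$ and $(i_{v,r},\xi_{v,r})$, and $\mathbb E[Y_{v,r}\mid\mathcal F_{r-1}]\le1$. Put

$$Z_{v,r}=Y_{v,r}-\mathbb E[Y_{v,r}\mid\mathcal F_{r-1}],$$

and let $Z(Q)$ be the sum of $Z_{v,r}$ over a set $Q$ of cells. The next two lemmas make no assumption about the overlay.

**Lemma 3.** *Fix an array and $x\ge\ln(8N)$. With probability at least $1-16T^5e^{-x}$, the following holds for all $1\le a\le b\le b'\le T$ and all $U,U'\subseteq V$. If $Q=(U\setminus U')\times\{b,\dots,b'\}$ and $n=1+\lambda_a(U)+\lambda_b(U')$, then*

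$$-\sqrt{2\beta|Q|nx}\ \le\ Z(Q)\ \le\ \sqrt{2\beta|Q|nx}+\beta nx.$$

*Proof.* Fix $a,b,b'$ and condition on $\mathcal F_{b-1}$. This determines the functions $\lambda_a$ and $\lambda_b$.

For fixed $U,U'$, order the cells of $Q$ by round and then by address. Pulls in one round are conditionally independent, so the $Z_{v,r}$ are martingale differences. The conditional second moment of each $Y_{v,r}$ is at most $\beta$.

Freedman's (1975) inequality implies that a martingale with increments at most $\beta$ and total conditional variance at most $w$ exceeds $\sqrt{2wy}+\beta y$ with probability at most $e^{-y}$. Thus the upper bound fails with probability at most $e^{-nx}$.

For the lower bound we use nonnegativity, as in Maurer (2003). Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the conditional expectation of $e^{-\theta Z_{v,r}}$ is at most $e^{\theta^2\beta/2}$ for $\theta\ge0$. By the Chernoff bound, the lower bound also fails with probability at most $e^{-nx}$.

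A set $U\ne\emptyset,V$ is determined by $h$, its boundary in $H_{a,h}$, and one peer from each of its components. Indeed, it suffices to delete the boundary and take the components of the listed peers. Hence at most $2T(2N)^\lambda$ sets have $\lambda_a(U)=\lambda$, and likewise for $\lambda_b$. The number of pairs with a given $n$ is at most

$$4T^2n(2N)^{n-1}\le4T^2(4N)^{n-1}.$$

The total failure probability is at most $8T^5\sum_{n\ge1}(4N)^{n-1}e^{-nx}\le16T^5e^{-x}$. □

**Lemma 4** (cone inequality). *On the event of Lemma 3, every window $W$ of every cone satisfies*

$$Z(W)/|W|\le\psi\big(\beta x/\nu(W)\big).$$

*For a full window, the same bound holds for $-Z(W)/|W|$.*

*Proof.* Let $Q_0=P_s\times\{s,\dots,s+\tau-1\}$. For each power of two $u<\tau$ and each $a\in\{s,s+2u,\dots,s+\tau-2u\}$, let

$$Q_{u,a}=(P_a\setminus P_{a+u})\times\{a+u,\dots,a+2u-1\}.$$

These rectangles partition $Q_0\setminus W$. To see this, fix a round $r$ and move from $s$ to $r$ by adding the powers of two in the binary expansion of $r-s$, largest first. The steps are exactly the pairs $(a,a+u)$ above with $a+u\le r<a+2u$. The corresponding differences $P_a\setminus P_{a+u}$ partition $P_s\setminus P_r$. Therefore

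$$Z(W)=Z(Q_0)-\sum_{u<\tau}\sum_aZ(Q_{u,a}).\tag{3}$$

Each $Q_{u,a}$ has the form required by Lemma 3, with $b=a+u$. If it is nonempty, then $P_{a+u}\ne V$, so $\lambda_{a+u}\ge1$ and $n\le2(\lambda_a+\lambda_{a+u})$. Hence

$$-Z(Q_{u,a})\le2\sqrt{\beta x}\,\sqrt{|P_a\setminus P_{a+u}|}\,\sqrt{u(\lambda_a+\lambda_{a+u})}.$$

For fixed $u$, the sets $P_a\setminus P_{a+u}$ are disjoint subsets of $P_s$, and the numbers $u(\lambda_a+\lambda_{a+u})$ sum to $\Lambda_u$. By the Cauchy–Schwarz inequality, scale $u$ contributes at most $2\sqrt{\beta x|P_s|\Lambda_u}$ to (3).

For $Q_0$, apply Lemma 3 with $U=P_s$, $U'=\emptyset$ and $a=b=s$. Since $\Lambda_\tau=\tau\lambda_s$,

$$Z(Q_0)\le\sqrt{2\beta x|P_s|}\,\big(\sqrt\tau+\sqrt{\Lambda_\tau}\big)+\beta x(1+\lambda_s).$$

Moreover, $\sigma^2\ge|P_s|\tau(1+\lambda_s)\ge|W|(1+\lambda_s)$. Altogether,

$$Z(W)\le2\sigma\sqrt{\beta x}+\beta x\sigma^2/|W|,$$

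which is the first claim. The second is the lower bound of Lemma 3 with $U=V$ and $U'=\emptyset$. □

The adversary can make $\lambda_r$ large only by letting the cone grow, and a cone can double only $\log_2N$ times. This gives a window with a large effective sample size.

**Lemma 5.** *Let the overlay be $(d,B)$-connected, let $\tau\le NB$ be a power of two, and let $t=t_0+3L\tau\le T$. Every cone at round $t$ has a window that starts no earlier than $t_0$ and satisfies*

$$\nu(W)\ge\frac{\tau^2}{36L^2dB}.$$

*Proof.* Suppose $r>B$ and $P_r\ne V$. The boundary of $P_r$ in $H_{r,B}$ is nonempty and lies in $P_{r-B}\setminus P_r$. Each component of $P_r$ is joined to this boundary by its own edge of the spanning tree, and each boundary peer has at most $d$ tree edges. Consequently, for all $r>B$,

$$|P_{r-B}|\ge\min(N,|P_r|+1),\qquad \lambda_r\le(d+1)\big(|P_{r-B}|-|P_r|\big).\tag{4}$$

Both statements are trivial when $P_r=V$.

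Split $[t_0,t]$ into $L$ blocks of length $3\tau$. Since $N<2^L$, some block $[y,y+3\tau]$ has $|P_{y+3\tau}|\ge p/2$, where $p=|P_y|$. The first part of (4) and $\tau\le NB$ give $p\ge\tau/B$. We also have

$$\sum_{r=y+\tau}^{y+3\tau-1}\lambda_r\le2dBp.\tag{5}$$

For $\tau\ge B$, this follows by telescoping the second part of (4). For $\tau<B$, it follows from $\lambda_r\le p$.

Choose the start $s$ uniformly from $\{y+\tau,\dots,y+2\tau-1\}$. By (5), each term $\lambda_{s+qu}$ in (1) has mean at most $2dBp/\tau$. Thus each $\Lambda_u$ has mean at most $2dBp$. There are at most $L$ scales, so by Jensen's inequality some $s$ has $\sum_u\sqrt{\Lambda_u}\le L\sqrt{2dBp}$. For this window, $\sigma\le3Lp\sqrt{dB}$ and $|W|\ge p\tau/2$. □

We now fix the good event. For $i,k\in\{1,\dots,K\}$, consider the two arrays

$$\mathbb I[|F_{v,r}|\le k]\,|F_{v,r}|\,\mathbb I[i_{v,r}=i]\,\xi_{v,r},\qquad 
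\mathbb I[|F_{v,r}|\le k]\,|F_{v,r}|\,\mathbb I[i_{v,r}=i]\,(1-\xi_{v,r}),\tag{6}$$

with $\beta=k$ and $x=L$. For each $k$ and each set $A$ of arms, consider also

$$\mathbb I[|F_{v,r}|\le k]\,\frac{|F_{v,r}|}{k}\,\mathbb I[i_{v,r}\notin A],\tag{7}$$

with $\beta=1$ and $x=L+K$. Let $\mathcal E$ be the event that the conclusion of Lemma 3 holds for all these arrays. It fails with probability at most $16T^5(2K^2+K)e^{-L}\le1/(NT)$. Three facts hold on $\mathcal E$.

- **Validity.** By Lemma 4 applied to (6), every interval (2) contains $\mu_i$. Optimal arms are therefore always active.
- **Accuracy.** Put $\gamma_\ell=2^{-\ell}$. At level $\ell$ or higher, active arms have width at most $2\gamma_\ell$, and hence gap at most $4\gamma_\ell$. Let $K_\ell$ be the number of arms with gap at most $4\gamma_\ell$.
- **Monotonicity.** The intervals of $(j,t)$ are contained in those of each cell of its cone. Its level is thus at least theirs. If the levels are equal and finite, its focus set is contained in theirs.

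**Lemma 6.** *Suppose that $\mathcal E$ holds, the overlay is $(d,B)$-connected, and all peers have level at least $\ell$ in round $t_0$. Then, unless the horizon is reached first, all have level greater than $\ell$ within a further*

$$C\left(\frac{K_\ell L}{N\gamma_\ell^2}+\frac{L^{7/2}\sqrt{KdB}}{\gamma_\ell}\right)$$

*rounds.*

*Proof.* Write $\gamma=\gamma_\ell$, and note that $4\psi(z)\le\gamma$ whenever $z\le\gamma^2/100$. Let $\tau$ be the least power of two that is at least $60L^{3/2}\sqrt{KdB}/\gamma$.

*Case 1: $\tau\le NB$.* Suppose that in some round $t_1\ge t_0$, every peer still at level $\ell$ has at most $k$ arms in focus. We claim that in round $t=t_1+3L\tau$ the same holds with $\lfloor k/2\rfloor$.

Otherwise, some peer $j$ is at level $\ell$ in round $t$, and $A=F_{j,t}$ has more than $k/2$ arms. Lemma 5 gives a window $W$ of its cone, starting no earlier than $t_1$, with $\nu=\nu(W)\ge100KL/\gamma^2$. By monotonicity, all cells of $W$ are at level $\ell$, and their focus sets contain $A$ and have size at most $k$. Therefore

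$$\begin{aligned}
\sum_{i\in A}(1-\hat g_i-\hat l_i)
&=\frac1{|W|}\sum_{(v,r)\in W}\Big(|A|-|F_{v,r}|\,\mathbb I[i_{v,r}\in A]\Big)\\
&=\frac1{|W|}\sum_{(v,r)\in W}\Big(|F_{v,r}|\,\mathbb I[i_{v,r}\notin A]-|F_{v,r}\setminus A|\Big)\\
&\le k\,\psi\big((L+K)/\nu\big).
\end{aligned}$$

The last step is Lemma 4 applied to (7). Since $|A|>k/2$ and $L+K\le KL$, some $i\in A$ has $1-\hat g_i-\hat l_i\le2\psi(KL/\nu)$. Its interval (2) has width at most $4\psi(KL/\nu)\le\gamma$. This contradicts $i\in F_{j,t}$ and proves the claim.

Starting from $k=K$, at most $L$ halvings leave no peer at level $\ell$. They take at most $3L^2\tau$ rounds.

*Case 2: $\tau>NB$.* Let $\tau'\ge1$ be the least power of two with $N\tau'\ge100K_\ell L/\gamma^2$, and let $t=t_0+\tau'+NB$. By (4), the window with start $t_0$ and length $\tau'$ is full in every cone at round $t$.

Suppose $j$ is still at level $\ell$ in round $t$, and take $i\in F_{j,t}$. All focus sets of this window contain $i$ and have size at most $K_\ell$. The second part of Lemma 4 gives $\hat g_i\ge\mu_i-\rho$ and $\hat l_i\ge1-\mu_i-\rho$. The interval (2) then has width at most $4\rho\le\gamma$, a contradiction. Finally, $\tau'+NB\le\tau'+\tau$, which is within the stated bound. □

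*Proof of Theorem 1 and Corollary 2.* Work on $\mathcal E$. Let $t_\ell$ be the first round in which all peers have level at least $\ell$, or $T+1$ if there is none. Then $t_1=1$, and Lemma 6 bounds $t_{\ell+1}-t_\ell$. From round $t_\ell$ on, every pull has gap at most $4\gamma_\ell$. Summing the two geometric series up to the first $\ell$ with $4\gamma_\ell\le\Delta$ proves the theorem.

For every $1\le m\le L$, the same decomposition gives

$$R_j\le4T\gamma_m+C\sum_{\ell<m:\ K_\ell\ge2}\left(\frac{K_\ell L}{N\gamma_\ell}+L^{7/2}\sqrt{KdB}\right).$$

Levels with $K_\ell=1$ are omitted because they incur no regret. For the first bound of the corollary, take the least $m\ge1$ with $\gamma_m\le\sqrt{KL/(NT)}$. For the second, take $m=L$ and use $K_\ell\le2(K_\ell-1)$ to obtain

$$\sum_{\ell:\,K_\ell\ge2}\frac{K_\ell}{\gamma_\ell}\le2\sum_{i:\Delta_i>0}\ \sum_{\ell:\,4\gamma_\ell\ge\Delta_i}\frac1{\gamma_\ell}\le16\sum_{i:\Delta_i>0}\frac1{\Delta_i}.\qquad\square$$

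## 4. Lower bounds: hubs and one-way links

The following bounds apply to all algorithms, with messages of any length. Let $\bar R=\frac1N\sum_j\mathbb E R_j$.

**Theorem 7.** *Let $2\le d\le N$ and $T\ge\max(K,dB)$. For every algorithm, there are Bernoulli arms and an adversary whose overlay is always $(d,B)$-connected such that*

$$\bar R\ge c\big(\sqrt{KT/N}+\sqrt{KB}+\sqrt{dB}\big).$$

**Theorem 8.** *Let $N\ge16$. Suppose instead that messages travel along directed edges, and that each $G_t$ must be strongly connected with all in-degrees and out-degrees at most two. For every algorithm, there are Bernoulli arms and an adversary such that*

$$\bar R\ge c\sqrt{\min(T,N)}\,/\log N.$$

The adaptive adversaries in both proofs use two instances, indexed by $\theta\in\{+,-\}$. Arm 1 has mean $1/2\pm\Delta$, with $\Delta\le1/4$, and the other arms have mean $1/2$. The Kullback–Leibler divergence between the instances is at most $16\Delta^2$ per pull.

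The *data* of a peer are its coins and rewards. To **screen** a peer, the adversary computes the likelihoods $p_+$ and $p_-$ of its rewards so far. It lets the peer pass with probability $\min(p_+,p_-)/p_\theta$, where $\theta$ is the true instance.

For the analysis, we build a *transcript* of the first $H$ rounds by steps of two kinds.

- (a) Screen a peer that has appeared in no earlier step. Append the outcome and, if it passes, its data so far.
- (b) Append one more round of data of a peer whose earlier data are all in the transcript.

The transcript is *closed* if its current contents always determine both the next step and everything that the peer concerned received before the last pull involved in that step.

**Lemma 9.** *In a closed transcript, each screening fails with conditional probability at most $\Delta\sqrt{8H}$. Suppose also that there are at most $1/(32\Delta^2)$ steps of kind (b), and that under each instance the transcript contains all $H$ rounds of peer $j$ with probability at least $7/8$. Then $\mathbb ER_j$, averaged over the two instances, is at least $H\Delta/8$.*

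*Proof.* Draw the coins and potential rewards of all cells independently in advance. By closedness, each step depends only on the transcript and on draws that no earlier step has examined.

In a step of kind (a), let $\pi_\theta$ be the conditional law of the peer's data. The data of a passing peer have the subprobability law $\min(\pi_+,\pi_-)$. Failure has probability $\mathrm{TV}(\pi_+,\pi_-)$, which is at most $\Delta\sqrt{8H}$ by Pinsker's inequality. Neither depends on $\theta$, so the step contributes no divergence.

A step of kind (b) contributes at most $16\Delta^2$. By the chain rule and Pinsker's inequality, the two laws of the transcript have total variation distance at most $1/2$. Allowing for incomplete transcripts, for each $t\le H$ we get

$$\mathbb P_+[i_{j,t}\ne1]+\mathbb P_-[i_{j,t}=1]\ge1-\tfrac12-\tfrac28=\tfrac14.$$

Each of these errors costs $\Delta$. □

*Proof of Theorem 7.* It suffices to obtain each term separately. In all constructions, $G_t$ is empty unless $B$ divides $t$.

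For the first two terms, use a fixed path. Suppose every cone at round $H$ has at most $M$ cells, where $M\ge K$. Let $\mathbb P_0$ give all arms mean $1/2$, and let $\mathbb P_i$ raise the mean of arm $i$ by $\Delta=\frac16\sqrt{K/M}$.

On the data of a given cone, the divergence of $\mathbb P_0$ from $\mathbb P_i$ is at most $4\Delta^2$ times the expected number of pulls of $i$ in that cone under $\mathbb P_0$. These divergences sum to at most $4M\Delta^2$. By the inequalities of Pinsker and Jensen, for each peer $j$ and $t\le H$,

$$\frac1K\sum_i\mathbb P_i[i_{j,t}=i]\le\frac1K+\sqrt{2M\Delta^2/K}\le\frac34.$$

Some instance therefore has $\bar R\ge H\Delta/4$. The choice $H=T$, $M=NT$ gives the first term. The choice $H=\max(B,\lceil\sqrt{KB}\rceil)\le T$, $M=3H^2/B$ gives the second.

The third term is absorbed by the second if $d<64$. Otherwise let $m=\lfloor d/64\rfloor$, $H=mB$ and $\Delta=1/(6\sqrt H)$. Split the peers into groups with sizes between $\lfloor d/2\rfloor$ and $d$. In each group, designate one *connector* and $16m$ *candidates*. The remaining peers, at least a third of the group, are *observers*.

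In each of the first $m$ communication rounds, the adversary screens the unscreened candidates of each group in order until one passes. That peer becomes the center of a star on its group. The connectors are joined in a path. The result is a spanning tree of degree at most $d$. If the candidates run out, and also after round $H$, the connector serves as the center.

Fix an observer $j$. Form a transcript from the screenings in its group and the $H$ rounds of $j$, stopping if the candidates run out. Observers and unscreened candidates hear only from centers. A center sends its messages before it learns anything from its leaves, and it never serves again. Its messages thus depend only on its own data and the messages of earlier centers, so the transcript is closed.

Each screening passes with conditional probability at least $1/2$. By Markov's inequality, the candidates run out with probability at most $2m/(16m)=1/8$. Since $H\le1/(32\Delta^2)$, Lemma 9 gives each observer an average regret of at least $\sqrt H/48$. Averaging over peers and choosing the worse instance gives $\bar R\ge c\sqrt{dB}$. □

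*Proof of Theorem 8.* Let $h$ be the largest integer with $2^{h+2}\le N$. Put $H=\min(T,2^{h-2})$ and $\Delta=1/(48h\sqrt H)$.

Arrange $2^{h+1}-1$ peers in a complete binary tree directed away from its root. The other peers form a directed path, the *drain*. Give each tree vertex its own partner in the drain, pairing the first drain vertex with a leaf of the right subtree.

The adversary runs a depth-first search of the left subtree. It screens each vertex on first reaching it, and skips the subtree of a vertex that fails. In each round $t\le H$, it resumes the search until a leaf $z_t$ passes, and removes that leaf from the tree. The graph $G_t$ consists of:

- the remaining tree and the drain;
- an edge from each childless tree vertex to its partner;
- edges from the last drain vertex to $z_t$ and from $z_t$ to the root.

This graph is strongly connected and has the required degrees. After the round, $z_t$ is appended to the drain. If the search is exhausted, and also after round $H$, the adversary uses a directed cycle.

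Fix a peer $j$ in the right subtree. In each round, apply step (b) to the vertices on the path from the root to $j$ and to the tree vertices on the search stack. Then record that round's screenings. Stop if the search is exhausted.

A tree vertex hears only from its parent, and the root hears only from the leaves $z_t$. Each $z_t$ sends before it hears from the drain, and a vertex is screened only after the data of all its ancestors have been recorded. The transcript is therefore closed. It has at most $2hH\le1/(32\Delta^2)$ steps of kind (b).

By Lemma 9, each of the $2^{h-1}$ left leaves is lost to a failed screening with probability at most $h\Delta\sqrt{8H}$. Exhaustion requires losing more than half of them, so it has probability at most $2h\Delta\sqrt{8H}<1/8$. Lemma 9 now gives an average regret of at least $\sqrt H/(384h)$ to each of the $2^h-1\ge N/16$ peers in the right subtree. Since $H\ge\min(T,N/32)$, the theorem follows. □

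## 5. Gossip averaging on a sorted ring

The estimator of Szörényi et al. (2013) repeatedly averages the sums held by the two neighbors, and lets rewards mix for a while before using them. We show that on a rewired ring this can be no more accurate, up to a constant, than working alone.

Suppose all peers pull a Bernoulli arm of mean $1/2$ for $t$ rounds, and mixing continues until round $t'\ge t$. Let $\zeta_{j,r}=2\xi_{j,r}-1$ for $r\le t$, and $\zeta_{j,r}=0$ afterwards. If $j_1,j_2$ are the current neighbors of $j$, the rescaled errors satisfy $x_{j,0}=0$ and

$$y_{j,r}=x_{j,r-1}+\zeta_{j,r},\qquad x_{j,r}=\tfrac12(y_{j_1,r}+y_{j_2,r}).$$

A lone peer would have mean squared error $t$, and perfect mixing would give $t/N$.

**Proposition 10.** *Let $G_r$ be the ring that lists the peers in increasing order of $y_{j,r}$. If $t'\le N/(16(1+\ln 2N))$, then $\frac1N\sum_j\mathbb E x_{j,t'}^2\ge t/2$.*

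*Proof.* Let $w=\max_jy_{j,r}-\min_jy_{j,r}$. Mixing in round $r$ lowers the sum of squares by $\frac14\sum_j(y_{j_1,r}-y_{j_2,r})^2$. The absolute differences along the ring's edges sum to $2w$, so $\sum_j|y_{j_1,r}-y_{j_2,r}|\le4w$. The decrease is thus at most $w^2\le4\max_jy_{j,r}^2$.

By convexity, mixing cannot increase $\sum_j\cosh(\theta y_{j,r})$. The expectation of this sum is therefore at most $Ne^{\theta^2t/2}$ in every round. It follows that $\mathbb P[\max_j|y_{j,r}|\ge z]\le2Ne^{-z^2/(2t)}$, and integration gives $\mathbb E\max_jy_{j,r}^2\le2t(1+\ln2N)$.

The rewards add $Nt$ to the expected sum of squares. Mixing removes at most $8tt'(1+\ln2N)\le Nt/2$. □

## 6. Conclusions and Further work

A linear speedup does not require a random overlay, or even one that is independent of the rewards. On connected overlays with two-way links and bounded degree, an adaptive adversary can force only polylogarithmically more regret than a fixed path does. Hubs and one-way links give it polynomially more power.

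Two questions remain open. When both $K$ and $d$ are large, we have only located the additive term between $\sqrt{(K+d)B}$ and $\sqrt{KdB}$, up to logarithmic factors. Also, a message of P2P-CONE may contain up to $NT$ records, whereas gossip averaging sends $O(K)$ numbers. Proposition 10 shows that the usual averaging is vulnerable, but we do not know whether some other short summary can achieve Corollary 2.
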